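# Tight Bounds on the Number of Paths in Multi-Path Routing with Uncertain Demands

Claude

*Autonomous unpublished manuscript*

Abstract— **When $k$ demands are known exactly, $k+m$ paths achieve optimum congestion in a network with $m$ edges. We determine how this bound changes when the paths are installed first and the splitting ratios are chosen after the demands become known. Fix $k\ge3$, and let $r$ of the demand values be uncertain, where $1\le r\le k-1$. Then $O(m\varepsilon^{-r/2})$ paths keep the congestion within a factor $1+\varepsilon$ of optimum, for $0<\varepsilon\le1$. Our main result is a family of undirected capacitated networks for which this is tight, for all $\varepsilon$ down to $2^{-\Theta(m)}$. The lower bound holds even if each uncertain demand lies within a fixed relative error $\delta$ of its forecast. The constants depend on $k$ and $\delta$. In particular, with three demands of which only one is uncertain, exact optimality can require $2^{\Omega(m)}$ paths. With two demands in an undirected network, $2m+4$ paths always suffice.**

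## I. Introduction

Setting up a path in a transport network is slow and costly, while shifting traffic among existing paths is cheap. Operators therefore install paths from a forecast and adjust the splitting ratios later [11]. In this paper we ask how many paths must be installed for these adjustments to keep the congestion near its optimum.

### A. Problem Motivation

Mirrokni, Thottan, Uzunalioglu and Paul [13] gave a polynomial time algorithm, *SimPol*, that routes $k$ known demands with optimum congestion on at most $k+m$ paths. They left open the number of paths under average or worst case uncertainty.

An obvious approach is to run *SimPol* on many representative demand vectors and install every path it returns. This looks wasteful, since one path can serve many demand vectors. We show that, for a fixed number $k\ge3$ of demands, it is optimal in the worst case up to a constant factor.

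**Contributions of this work:** Fix $k\ge3$, $1\le r\le k-1$ and a forecast error $\delta$. We construct undirected networks with $r$ uncertain demands in which congestion within a factor $1+\varepsilon$ of optimum, $0\le\varepsilon\le 1$, requires
$$\Omega\big(m\cdot\min\{\varepsilon^{-r/2},\,2^{cm}\}\big)$$
installed paths, where $c>0$ is a constant (Theorem 4.3). Each uncertain demand thus costs a factor of order $\varepsilon^{-1/2}$, until the count becomes exponential in $m$. The bound persists for independent uniform demands, even if a small constant failure probability is allowed (Theorem 5.1). The matching upper bound and the case of two demands follow quickly from classical results (Theorem 2.1).

Section II states the problem, proves the upper bounds and reviews related work. Section III develops a geometric framework, and Section IV uses it to build the networks. Extensions are given in Section V, followed by a discussion and conclusions in Sections VI and VII.

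## II. Problem Formulation

We are given a connected undirected network with $m$ edges, capacities $c_e>0$, and $k$ pairs $(s_j,t_j)$ with $s_j\ne t_j$. Parallel edges are allowed; they can be removed by subdivision. A *routing* of a demand vector $d$ sends $d_j$ units of commodity $j$ along simple $s_j$–$t_j$ paths. Its *congestion* is the largest ratio of load to capacity. Let $C(d)$ be the least congestion of any routing of $d$.

A set of paths *$\varepsilon$-serves* $d$ if some routing of $d$ on these paths has congestion at most $(1+\varepsilon)C(d)$. Scaling $d$ does not affect this property. We seek a small set of paths that $\varepsilon$-serves every possible demand vector. For the lower bounds, the possible vectors are
$$\mathcal U=[1-\delta,1+\delta]^r\times\{1\}^{k-r},\qquad 0<\delta\le1 .$$

### A. Upper Bounds and Related Work

We use three published results.

- Every $d$ has a routing of congestion $C(d)$ on at most $k+m$ paths [13].
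- For $0<\eta<1$, a convex body in $[-1,1]^{r+1}$ contains $O_r(\eta^{-r/2})$ points whose convex hull is within Hausdorff distance $\eta$ of the body [2].
- Two demands in an undirected network can be routed within the capacities if and only if no cut separates more demand than its capacity [7].

*Theorem 2.1:* (a) Let $1\le r\le k-1$ and $0<\varepsilon\le1$, and fix $d_{r+1},\dots,d_k>0$. Some set of $O_r((k+m)\varepsilon^{-r/2})$ paths $\varepsilon$-serves $d$ for all $d_1,\dots,d_r\ge0$.

(b) If $k=2$, some set of at most $2m+4$ paths $0$-serves every demand vector.

*Proof:* (a) Let $F$ be the set of $(x,t)\in\mathbb R_{\ge0}^{r+1}$ with $C(x,td_{r+1},\dots,td_k)\le1$. It is compact, convex and closed downward. Scale the axes so that $F$ meets each in $[0,1]$, and reflect $F$ into all orthants. The resulting convex body $\hat F$ lies in the cube and contains the unit cross-polytope.

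Apply [2] with $\eta$ a sufficiently small multiple of $\varepsilon$. Comparing support functions shows that the hull of the chosen points contains $\hat F/(1+\varepsilon)$. Replace their coordinates by absolute values, and route each point on at most $k+m$ paths. Every point of $F$ is dominated by $1+\varepsilon$ times a convex combination of these points. Hence the union of the paths suffices.

(b) By [7], the region $C(d)\le1$ is described by upper bounds on $d_1$, $d_2$ and $d_1+d_2$. It has at most two maximal vertices, and each needs at most $m+2$ paths. ■

Routing on pre-installed paths is known as *semi-oblivious* routing. Hajiaghayi, Kleinberg and Leighton [6] showed that polynomially many paths cannot guarantee a constant congestion ratio. Zuzic, Haeupler and Roeyskoe [15] gave upper and lower bounds in terms of the number of paths per pair. These lower bounds use a growing number of demand pairs. We know of no earlier bound superlinear in $m$ for fixed $k$.

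The closest work for few terminals concerns flow sparsifiers. Krauthgamer and Mosenzon [10] showed that the feasible demands of a six-terminal network can form a polytope of unbounded complexity. Chen and Tan [4] exploited the three-dimensional geometry of six-point metrics. Three undirected commodities were already known to force unbounded denominators [12]. These results do not count paths.

Our construction borrows two ideas. The first is to encode linear equations in flows, as Itai [8] did for directed networks. The second is repeated folding, which underlies the deformed cubes of [9], [5] and the approximations of quadratic functions in [1], [14]. Exponentially many breakpoints are also known in parametric flow problems [3], but different breakpoints may share paths. Two further steps are needed here. We must make the demand region of an undirected network curve in every direction without auxiliary commodities. We must also make a single path record all the folds.

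## III. A Geometric Framework

From now on $k\ge3$, and hidden constants depend only on $k$ and $\delta$.

### A. Placements

We build one network together with a finite set of *scenarios*. The graph and capacities are the same in all scenarios. Each scenario has its own flow and its own placement of the vertices in $\mathbb R^k$. We use the same letter for a vertex and its position. Distinct vertices may share a position.

An edge $XY$ has length $\ell=\|Y-X\|$, in the maximum norm. A step of commodity $j$ from $X$ to $Y$ has *waste* $\ell-(Y_j-X_j)\ge0$, and is *tight* if its waste is zero. The waste of a path is the sum over its steps. Put
$$p_j=(t_j-s_j)_j,\qquad W=\sum_e c_e\ell_e .$$
The waste of an $s_j$–$t_j$ path is its length minus $p_j$. So any routing $f$ of $d$ with congestion at most $C'$ satisfies
$$\sum_P f_P\,\mathrm{waste}(P)+\sum_e\ell_e\big(C'c_e-\mathrm{load}(e)\big)=C'W-\langle p,d\rangle, \tag{1}$$
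and all terms on the left are nonnegative.

Call a routing *perfect* if it saturates every edge and takes only tight steps. If $d$ has a perfect routing and $W>0$, then (1) gives $\langle p,d\rangle=W$ and $C(d)=1$.

We describe the flow from $X$ to $Y$ on an edge by a vector in $\mathbb R^k$, with one signed entry per commodity. A vertex is *balanced* if its net inflow vector is the same in all scenarios. These constant net inflows will be cancelled at the end.

### B. Wires, Nodes and Gates

A *type* is a pair $(\mu,\nu)$ of vectors from $\{\pm e_1,\dots,\pm e_k\}$ on different axes. Its *type vector* is $\tau=\mu+\nu$. An edge $XY$ is a *wire* of this type if, in every scenario,
$$Y-X=t(\nu-\mu)+\zeta,\qquad t>0,\quad\|\zeta\|\le t,$$
where $\zeta$ vanishes on the axes of $\mu$ and $\nu$.

To send a scenario-dependent *current* $\xi$ from $X$ to $Y$, fix a constant $b>0$ with $b\ge|\xi|$ in all scenarios. Give the wire capacity $2b$ and flow vector
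$$b(\nu-\mu)+\xi\tau. \tag{2}$$
The two commodities move $b+\xi$ and $b-\xi$ units, each in its tight direction. The wire is therefore saturated, and the variable part of its flow is $\xi\tau$. Unless stated otherwise, we take $b=1+\max|\xi|$.

A *node* $a$ is a vertex with a type $(\mu,\nu)$ and a scenario-dependent *signal* $\sigma_a$. It is placed at
$$\tfrac12\sigma_a(\mu+\nu)+\tfrac13(\nu-\mu).$$
All wires at $a$ will have its type vector $\tau_a$. Thus $a$ is balanced if the net current entering it is constant.

A vertex $X$ is *central* if $\|X\|\le1/10$ in all scenarios. If $X$ is central and always satisfies $\langle\tau_a,X\rangle=\sigma_a$, then $Xa$ is a wire. Indeed, in this case $t\ge\frac13-\frac1{10}>\frac15$ and $\|\zeta\|\le\frac1{10}$.

For each type vector we create a *ground node* with signal $0$. It forwards all current it receives, by a wire, to one common vertex $O$ at the origin.

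*Lemma 3.1 (gates):* Suppose $\sum_a\chi_a\sigma_a=0$ in all scenarios. Assume that there are at most four terms, possibly with repeated nodes, that $\chi_a=\pm1$, and that $|\sigma_a|\le1/20$. For any scenario-dependent $\xi$, we can deliver the current $\chi_a\xi$ to $a$, for each term, by adding $O(1)$ balanced vertices and $O(1)$ wires with currents $\pm\xi$. The only other old vertices affected are ground nodes. Each new vertex is central, or is a node with signal at most $1/10$ in absolute value.

*Proof:* First suppose there are three terms, with signals at most $1/10$ in absolute value, and that also $\sum\chi_a\tau_a=0$. For two of the nodes, $a$ and $a'$, we can then write $\chi_a\tau_a=\mu+\rho$ and $\chi_{a'}\tau_{a'}=\nu-\rho$, with $\mu,\nu,\rho$ on different axes. The central vertex
$$X=\chi_a\sigma_a\,\mu+\chi_{a'}\sigma_{a'}\,\nu$$
can be wired to all three nodes. It sends out the required currents, and is balanced because $\sum\chi_a\xi\tau_a=0$.

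Next we show how to change types. Let $\tau'$ arise from $\tau_a$ by replacing one summand with a signed unit vector on a third axis. Then $\tau'-\tau_a$ is a type vector. Create a node $a'$ with type vector $\tau'$ and signal $\sigma_a$. The first case, applied to $a$, $a'$ and a ground node, passes current from $a'$ to $a$. Since $k\ge3$, a bounded number of such replacements leads to any type vector. This handles every relation with three terms.

A shorter relation is padded with ground nodes. A relation with four terms is split in two, using a new node for a partial sum. ■

### C. Limiters

Gates are linear. The only nonlinear element we need is the following. Let $a$ be a node with signal $\sigma$, where $|\sigma|\le h\le1/40$ for a constant $h>0$. Let $w$ be a current in a fixed interval $[w_0,w_1]$ such that
$$\sigma>0\Rightarrow w=w_0,\qquad \sigma<0\Rightarrow w=w_1. \tag{3}$$
A *limiter* removes the current $w$ from $a$.

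Write $\sigma^{\pm}=\max(\pm\sigma,0)$, and fix an offset $o\ge0$ with $o+2h\le1/10$. The limiter has four central vertices, whose coordinates after the third are zero:
$$U=(o,0,0),\qquad M=(o+h,\;h+\sigma^+,\;0),$$
$$M'=(o+h,\;0,\;h+\sigma^-),\qquad V=(o+2h,\;h,\;h).$$
They form two *lanes*, $UMV$ and $UM'V$, whose edges have capacity $w_1-w_0$.

Commodity 1 sends $w-w_0$ along the first lane and $w_1-w$ along the second. Commodity 2 fills the remaining capacity of $U\to M$ and $M'\to V$. Commodity 3 fills that of $U\to M'$ and $M\to V$.

For commodity 1, the step $U\to M$ has waste $\sigma^+$ and the step $U\to M'$ has waste $\sigma^-$. All the other steps just listed are tight. By (3), flow is sent only on tight steps.

Let $\tau=e_2-e_3$. Up to constants, the four edges give net inflow $w\tau$ at $U$ and $V$, and $-w\tau$ at $M$ and $M'$. We balance these vertices with wires of type vector $\tau$.

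- Each of $U$ and $V$ sends the current $w$ to the ground node.
- $M$ and $M'$ each receive the current $w$ from a new node. These two nodes have signals $h+\sigma^+$ and $-h-\sigma^-$.

The two new signals add up to $\sigma$. Hence a gate delivers $w$ to both new nodes and $-w$ to $a$, as required.

## IV. The Lower Bound Network

Fix $1\le r\le k-1$ and integers $n\ge2$ and $q\ge1$. Put
$$N=n+7,\qquad H=\lceil\log_2(100k)\rceil,\qquad \lambda=2^{-N-H}.$$
A scenario is a vector $v=(v^1,\dots,v^r)$ of odd integers with $|v^j|<2^n$. There are $2^{nr}$ scenarios. We write $|v|^2=\sum_j(v^j)^2$.

### A. The Folding Circuit

Fix $j\le r$, and omit it from the notation. Define
$$v_n=v^j,\qquad v_{i-1}=2^{i-1}-|v_i|,\qquad z_i=\operatorname{sign}(v_i)\qquad(1\le i\le n).$$
For $i\ge1$ the number $v_i$ is odd and $|v_i|<2^i$. Also $v_0=0$. Since $v_i=z_i(2^{i-1}-v_{i-1})$, the signs determine $v^j$.

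For each $j\le r$ and $1\le i\le n$, create nodes $\theta_i,\alpha_i,\beta_i$ with signals $\lambda v_i,\ \lambda v_i^+,\ \lambda v_i^-$. Create also nodes $\gamma_0,\dots,\gamma_N$, shared by all $j$, where $\gamma_i$ has signal $2^i\lambda$. The types are arbitrary. Install the following gates, in which the name of a node stands for its signal.

| Relation | Range | Current $\xi$ |
|---|---|---|
| $\theta_i-\alpha_i+\beta_i=0$ | $1\le i\le n$ | $v_i-z_i$ |
| $\theta_{i-1}+\alpha_i+\beta_i-\gamma_{i-1}=0$ | $2\le i\le n$ | $-v_{i-1}$ |
| $\gamma_i-\gamma_{i-1}-\gamma_{i-1}=0$ | $1\le i\le N$ | $g_i$ |

Here
$$g_i=2^{-i}\sum_{j\le r}\ \sum_{0\le t<\min(i,n)}2^tv^j_t .$$
This choice balances $\gamma_0,\dots,\gamma_{N-1}$, and $|g_i|\le r2^i$.

The node $\alpha_i$ receives $z_i-v_i-v_{i-1}$. This equals $1-2^{i-1}$ if $v_i>0$, and $2|v_i|-1-2^{i-1}$ if $v_i<0$. So (3) holds for the interval $[1-2^{i-1},\,2^{i+1}]$, and a limiter removes this current. The node $\beta_i$ receives $v_i-z_i-v_{i-1}$ and is treated in the same way, with the two cases exchanged. These limiters have $h=2^i\lambda$ and offset $0$.

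From $\theta_i$ we remove the current $-z_i$, using a limiter with interval $[-1,1]$ and $h=2^i\lambda$. Again (3) holds. This balances $\theta_i$ for $i<n$.

Arrange the $nr$ limiters of the $\theta$-nodes in a row, called the *recorder*. The first has offset $0$, and a limiter with parameters $o,h$ is followed by one with offset $o+3h$. The row has extent at most $6r2^n\lambda<1/10$. Join each $V$ to the next $U$ by an edge of capacity 2 that carries two units of commodity 1. This step has displacement $(h,-h,-h)$, so it is tight.

Two kinds of surplus remain. The node $\theta^j_n$ has surplus current $v^j$, and $\gamma_N$ has surplus $g_N$. Summing the identity $2^{t+1}v_t=4^t+v_t^2-v_{t+1}^2$ over $t<n$ gives
$$g_N=\text{constant}-|v|^2/2^{N+1}. \tag{4}$$

### B. Attaching the Terminals

We now turn these surpluses into changes of demand. Define $u=u(v)\in\mathbb R^k$ by
$$u_j=2^{-H}v^j\ \ (j\le r),\qquad u_{r+1}=\dots=u_k,\qquad \sum_{j=1}^k u_j=-\lambda|v|^2/8. \tag{5}$$
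Let $\omega_j=v^j/2^N$ for $j\le r$, and $\omega_j=0$ otherwise. Thus $|\omega_j|<1/128$. With indices modulo $k$, place the terminals at
$$t_j=e_j,\qquad s_j=-e_j-\tfrac{\omega_j}2(e_j+e_{j+1})-\tfrac1{20}e_{j-1}.$$
Then $p_j=2+\omega_j/2$.

The terminals are far from the origin, so we reach them through trees. A *splitter* with type vector $\tau=\mu+\nu$ and signal $\sigma\in[0,4/3]$ is a vertex at $\sigma\tau/2$. Choose a signed unit vector $\rho$ on a third axis. Give the splitter two children, which are nodes of types $(\mu,\rho)$ and $(\nu,-\rho)$, each with signal $\sigma/2$. The displacement to the first child is
$$(\sigma/4+1/3)(\rho-\mu)-(\sigma/2)\nu .$$
Since $\sigma\le4/3$, this edge is a wire. The second child is symmetric.

Wire each child to a new splitter with the child's type vector and signal, and repeat. After $H$ generations of children we have a tree whose $2^H$ leaves are nodes with signal $\sigma/2^H$. Send the same current toward the root on every wire of the tree. The type vectors of two children add up to that of their parent, so all vertices except the root and leaves are balanced.

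For each $1\le j\le k$ we build three such trees.

| Root | Type vector | Signal | Current | The root forwards |
|---|---|---|---|---|
| $A_j$ | $-e_j-e_{j+1}$ | $1+\omega_j$ | $u_j$ | $u_j$ to $s_j$ |
| $A'_j$ | $-e_j+e_{j+1}$ | $1$ | $u_j+u_{j+1}$ | $u_j$ to $s_j$, $u_{j+1}$ to $t_{j+1}$ |
| $A''_j$ | $e_j+e_{j+1}$ | $1$ | $u_{j+1}$ | $u_{j+1}$ to $t_{j+1}$ |

The edges in the last column are wires with the type vector of their root. Indeed, in the coordinates $(j,\,j+1,\,j-1)$,
$$A_j-s_j=(\tfrac12,-\tfrac12,\tfrac1{20}),\qquad A'_j-s_j=(\tfrac{1+\omega_j}2,\tfrac{1+\omega_j}2,\tfrac1{20}),$$
$$t_{j+1}-A'_j=(\tfrac12,\tfrac12,0),\qquad t_{j+1}-A''_j=(-\tfrac12,\tfrac12,0).$$
Give all these wires the same $b=1+\max_{j,v}|u_j|$. By (2), the net outflow of $s_j$ and the net inflow of $t_j$ both equal $2(b+u_j)e_j$. In particular, all other commodities are conserved there.

A leaf below $A_j$ with $j\le r$ has signal $\gamma_N+\theta^j_n$. Every other leaf has signal $\gamma_N$. For each leaf, a gate for this relation delivers the current of its tree to the leaf. It draws the same current from $\gamma_N$, and in the first case also from $\theta_n^j$.

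In total, $\theta^j_n$ loses $2^Hu_j=v^j$, and $\gamma_N$ loses $4\cdot2^H\sum_ju_j=-|v|^2/2^{N+1}$. By (4), these nodes are now balanced.

Every non-terminal vertex other than $O$ is therefore balanced. The net inflows of all vertices sum to zero, and so do those of the terminals. Hence $O$ is balanced too.

### C. Completing the Flow

Consider a non-terminal vertex $X$ and a commodity $j$. If the constant net inflow of $j$ at $X$ is negative, supply it through a new edge $s_jX$. If it is positive, drain it through a new edge $Xt_j$. Each such *feeder* has capacity equal to its flow.

We check that feeders are tight. The step $X\to t_j$ is tight if $X_j+|X_i|\le1$ for all $i\neq j$. The step $s_j\to X$ is tight if
$$|X_i-(s_j)_i|\le X_j+1+\omega_j/2\qquad\text{for all } i\ne j. \tag{6}$$
Inequality (6) holds whenever $|X_i|-X_j\le0.9$.

Every non-terminal vertex other than a root satisfies $|X_i|+|X_j|\le2/3$ for $i\ne j$, so it meets both conditions. The roots meet the first condition by inspection. For a root, $|X_i|-X_j$ exceeds $0.9$ in only three cases.

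- If $X=A_j$ and $i=j+1$, then (6) holds with equality.
- If $X=A'_j$ and $i=j+1$, then (6) again holds with equality.
- If $X=A_{j-1}$ and $i=j-1$, then (6) reads $\omega_{j-1}-\omega_j/2\le1/20$, which is true.

The first vertex of the recorder has a feeder of capacity 2 from $s_1$. Replace it by a *bundle* of $q$ parallel edges, each of capacity $2/q$.

The gates and limiters with index $i$ have $O(1)$ edges, of capacity $O(2^i)$. The trees, their gates and the wires to $O$ have $O(1)$ edges, of capacity $O(2^n)$. Feeders increase the number of edges and the total capacity by a constant factor. So there are $O(n)+q$ edges, of total capacity $O(2^n)$.

Finally, add a direct edge $s_jt_j$ saturated by commodity $j$. This step is tight. Choose its capacity so that the total flow of commodity $j$ is
$$d_j(v)=K+2u_j(v),$$
with a common $K=\Theta(2^n)$. Take $K$ large enough that the direct edges have capacity at least $K/2$, and that $|2u_j(x)|\le\delta K/3$ for all real $x\in[-2^n,2^n]^r$. Here $u(x)$ is defined by (5).

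Each commodity is now conserved away from its own terminals. Its coordinate increases along every step it takes, so its flow decomposes into simple paths. All lengths are $O(1)$. We have proved the following.

*Lemma 4.1:* The network has $O(n)+q$ edges. In every scenario $v$, the vector $d(v)$ has a perfect routing, $W=\Theta(2^n)$, and $d(v)/d_k(v)\in\mathcal U$.

### D. Counting the Paths

A *$v$-path* is a path of commodity 1 that starts with a bundle edge and then traverses the whole recorder, always taking the lane that is tight in scenario $v$. Its lanes reveal all the signs $z_i$, and hence $v$. So different scenarios have disjoint sets of such paths.

*Lemma 4.2:* Take $p$ and $W$ from scenario $v$. Suppose a routing of some demand vector $d$ has congestion at most $C'$, where $1\le C'\le2$ and $C'W-\langle p,d\rangle\le\lambda/4$. Then it uses at least $q/4$ distinct $v$-paths.

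*Proof:* Consider a path with waste less than $\lambda$ that uses a bundle edge. On that edge, any commodity other than 1 has waste above $1/5$, and so does commodity 1 moving backward. Since $\lambda<1/5$, the path belongs to commodity 1 and enters the recorder from $s_1$.

At a recorder vertex other than the last, each way of deviating has waste at least $\lambda$.

- A wire has length above $1/5$ and leads to a node with first coordinate $0$, so its waste exceeds $1/5$.
- A feeder outside the bundle leads to a terminal of commodity 2 or 3, and its waste exceeds $1/5$.
- A backward step in the recorder has waste at least $2h\ge\lambda$.
- The wrong lane has waste $\lambda|v_i|\ge\lambda$, since $v_i$ is odd.

The path is therefore a $v$-path.

By (1), the paths with waste at least $\lambda$ carry at most $1/4$ in total. Bundle edges have length above $1/2$, so (1) also shows that the bundle carries at least $2-\lambda/2$. Thus $v$-paths carry at least one unit. Each bundle edge carries at most $4/q$, and the lemma follows. ■

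*Theorem 4.3:* Fix $k\ge3$, $1\le r\le k-1$ and $0<\delta\le1$. There is $c>0$ such that, for all $m\ge1$ and $0\le\varepsilon\le1$, some undirected network with at most $m$ edges and $k$ demand pairs has the following property. Every set of paths that $\varepsilon$-serves all of $\mathcal U$ has size at least
$$c\,m\,\min\{\varepsilon^{-r/2},\,2^{cm}\}.$$

*Proof:* Let $q=\lceil m/2\rceil$. Choose the largest $n\ge2$ such that the network has at most $m$ edges and $\varepsilon W\le\lambda/16$ in all scenarios. Since $W/\lambda=O(4^n)$, Lemma 4.1 gives $2^n=\Omega(\min\{\varepsilon^{-1/2},2^{c'm}\})$ for a constant $c'>0$.

The path set must $\varepsilon$-serve each $d(v)$. We have $C(d(v))=1$ and $\langle p,d(v)\rangle=W$, so Lemma 4.2 applies with $C'=1+\varepsilon$. The set therefore contains at least $2^{nr}q/4$ paths.

If no $n\ge2$ qualifies, the minimum in the statement is $O(1)$. In that case, put all the demands between two vertices joined by $m$ parallel unit edges. Congestion within twice the optimum then needs at least $m/2$ paths. ■

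## V. Extensions

### A. Random Demands

The hard demand vectors are not isolated points. They fill a constant fraction of $\mathcal U$.

*Theorem 5.1:* Under the assumptions of Theorem 4.3, there is $\pi>0$, depending only on $k$ and $\delta$, such that the same bound holds, with a smaller $c$, for every path set that $\varepsilon$-serves a uniformly random $d\in\mathcal U$ with probability at least $1-\pi$.

*Proof:* Use the same network. The case of parallel edges is immediate, so assume $n\ge2$. Define $d_j(x)=K+2u_j(x)$ for real $x\in[-2^n,2^n]^r$. Consider the at least $2^{(n-1)r}$ scenarios with all $|v^j|\le2^n-3$. The *cell* of such a $v$ is the cube $\|x-v\|\le\eta$, for a small constant $\eta<1$.

Let $x$ be in the cell of $v$. Round each coordinate randomly to a neighboring odd integer, preserving its mean. This gives a random scenario $v'$ with $0\le\mathbb E|v'|^2-|x|^2\le2\eta r$. The vector $\mathbb E\,d(v')$ is routable with congestion 1. By (5), $d(x)$ exceeds it by at most $\eta r\lambda/2$ in each coordinate. Sending the excess on the direct edges gives
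$$C(d(x))\le1+\eta r\lambda/K .$$
With $p$ and $W$ from scenario $v$, (5) also gives
$$\langle p,d(x)\rangle=W-\lambda|x-v|^2/2 .$$
Put $C'=(1+\varepsilon)(1+\eta r\lambda/K)$. Recall that $W=\Theta(K)$ and $\varepsilon W\le\lambda/16$. For a small enough constant $\eta$ we get $C'\le2$ and $C'W-\langle p,d(x)\rangle\le\lambda/4$. By Lemma 4.2, serving any point of the cell requires $q/4$ distinct $v$-paths.

It remains to measure the cells in $\mathcal U$. Let $\psi(x)=(d_j(x)/d_k(x))_{j\le r}$. For $j\le r$, the value $d_j$ is an increasing function of $x^j$ alone, while $d_k$ decreases in every coordinate. So distinct points have non-proportional demand vectors, and $\psi$ is injective.

The Jacobian of $\psi$ has the form $(2^{1-H}/d_k)(I+\psi y^{\mathsf T})$ with a positive vector $y$. Its determinant is at least $(2^{1-H}/d_k)^r=\Omega(2^{-nr})$. The cells therefore have disjoint images, each of probability $\Omega(2^{-nr})$. For a small enough constant $\pi$, at least half of them contain a served point. The path set then has size $\Omega(2^{nr}q)$. ■

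### B. Directed Networks

The proof of Theorem 2.1(a) applies unchanged to directed networks. The lower bounds for $k\ge3$ also carry over. Replace each edge $XY$ by two new vertices $Z,Z'$ and the arcs $XZ$, $YZ$, $ZZ'$, $Z'X$, $Z'Y$, all with the capacity of the edge. Paths and congestions correspond, and $m$ grows by a factor of five.

## VI. Discussion

**Exact optimality:** Take $k=3$, $r=1$ and $\varepsilon=0$. Theorem 4.3 gives $2^{\Omega(m)}$ paths, and there are at most $3\cdot2^m$ paths in all. Running *SimPol* at each vertex of the polytope $\{d:C(d)\le1\}$ would serve every demand vector. So this three-dimensional polytope can have $2^{\Omega(m)}$ vertices in an undirected network. For two commodities it has at most five.

**Scope:** These are worst case bounds, and we have not optimized their constants. The capacities in our networks span a ratio of order $q2^n$, which is exponential in $m$ when $\varepsilon=0$. For fixed $k$ and $\varepsilon>0$, a linear number of paths still suffices.

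**Open Theory Problems:** Our bounds do not determine the dependence on $k$ when it grows with the network. We have not treated two demands in a directed network, or demands with a common source. It would also be useful to know how many paths are needed when all capacities are equal.

## VII. Conclusion

The bound of $k+m$ paths depends on exact knowledge of the demands. For a fixed number $k\ge3$ of demands, of which $r\le k-1$ are uncertain, the worst case number of paths is $\Theta(m\varepsilon^{-r/2})$, for tolerances $\varepsilon\le1$ down to $2^{-\Theta(m)}$. Running *SimPol* on a well chosen set of demand vectors attains this bound, and no other choice of paths improves on it in the worst case by more than a constant factor.

## References

[1] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

[2] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

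[3] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26, 1983.

[4] Y. Chen and Z. Tan. On $(1+\varepsilon)$-approximate flow sparsifiers. In *Proc. SODA*, 2024. arXiv:2310.07857.

[5] D. Goldfarb. On the complexity of the simplex method. In *Advances in Optimization and Numerical Analysis*. Kluwer, 1994.

[6] M. T. Hajiaghayi, R. Kleinberg, and T. Leighton. Semi-oblivious routing: lower bounds. In *Proc. SODA*, 2007.

[7] T. C. Hu. Multi-commodity network flows. *Operations Research*, 11, 1963.

[8] A. Itai. Two-commodity flow. *Journal of the ACM*, 25, 1978.

[9] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*. Academic Press, 1972.

[10] R. Krauthgamer and R. Mosenzon. Exact flow sparsification requires unbounded size. In *Proc. SODA*, 2023. arXiv:2207.07363.

[11] P. Kumar et al. Semi-oblivious traffic engineering: the road not taken. In *Proc. NSDI*, 2018.

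[12] M. V. Lomonosov. Combinatorial approaches to multiflow problems. *Discrete Applied Mathematics*, 11:1–93, 1985.

[13] V. S. Mirrokni, M. Thottan, H. Uzunalioglu, and S. Paul. A simple polynomial time framework to reduce the number of paths in multi-path routing. Version in *Proc. IEEE INFOCOM*, 2004.

[14] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[15] G. Zuzic, B. Haeupler, and A. Roeyskoe. Sparse semi-oblivious routing: few random paths suffice. In *Proc. PODC*, 2023. arXiv:2301.06647.
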